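# Variational Posteriors vs MAP Estimates in $L_{q<1}$ Logistic Regression with Many Irrelevant Features

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kabán and Durrant showed that $L_{q<1}$-regularised logistic regression has sample complexity logarithmic in the number $m$ of features. They asked whether the variational posteriors built from their quadratic bounds share this property. We show that, for every fixed $q\in(0,1)$, they do not. Suppose all but a fixed number of the features are independent random signs. Below an explicit threshold $N_1\asymp m^{q/2}$, every stationary variational posterior classifies at chance level, for every regularisation parameter. The nested variational iteration, started from equal parameters, stays at chance level up to a second explicit threshold $N_2\asymp\sqrt m$. The interleaved iteration, started from all ones, does so for $n=o(\sqrt{m/\log\log m})$ examples. Both thresholds are attained, constants included, with one noiseless relevant feature and weak regularisation. Finally, for any distribution with bounded features, order $m^{q/2}$ examples suffice at fixed accuracy and comparator norm, if the regularisation is suitably chosen and the bound is maximised globally or from a sparse warm start.

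## 1 Variational Bayesian $L_{q<1}$ Logistic Regression

Let $(x_j,y_j)$, $j=1,\dots,n$, be i.i.d. examples from a distribution $P$ on $[-1,1]^m\times\{-1,1\}$, and let $\ell(f)=\log(1+e^{-f})$. For $q\in(0,1)$ and $\alpha>0$, a generalised Laplacian prior gives a posterior proportional to
$$\exp\Big\{-\sum_{j=1}^n\ell(y_jw^Tx_j)-\alpha\sum_{i=1}^m|w_i|^q\Big\}.$$
Its mode, the MAP estimate, is $L_{q<1}$-regularised logistic regression. Extending Ng's analysis of the $L_1$ case [11], Kabán and Durrant [8] proved that the norm-constrained form of this estimator learns from $O(\log m)$ examples.

Their algorithm uses two quadratic bounds, the second due to Jaakkola and Jordan [7]. For $\eta_i>0$ and $\xi\ge0$,
$$\alpha|w_i|^q\le\frac{w_i^2}{2\gamma_i}+\alpha\Big(1-\frac q2\Big)\eta_i^q,\qquad \gamma_i=\frac{\eta_i^{2-q}}{\alpha q},\tag{1}$$
$$\ell(f)\le\ell_\xi(f):=\ell(\xi)+\frac{\xi-f}2+\frac{f^2-\xi^2}{2b(\xi)},\qquad b(\xi)=2\xi\coth\frac\xi2,\tag{2}$$
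with $b(0)=4$. Let $Z$ be the $n\times m$ matrix with rows $y_jx_j^T$, and put $\Gamma=\mathrm{diag}(\gamma_i)$, $b_j=b(\xi_j)$ and $B=\mathrm{diag}(b_j)$. Substituting (1) and (2) gives a lower bound on the evidence, together with a Gaussian approximation to the posterior:
$$Q_{\eta,\xi}=N(\mu,\Sigma),\qquad\Sigma=(\Gamma^{-1}+Z^TB^{-1}Z)^{-1},\qquad\mu=\tfrac12\Sigma Z^T\mathbf 1.\tag{3}$$
The bound is improved by the updates
$$\xi_j^2\leftarrow E_Q(w^Tx_j)^2,\tag{4}$$
$$\eta_i^2\leftarrow E_Q\,w_i^2.\tag{5}$$
We call $(\eta,\xi)$ *tight* if (4) leaves it unchanged, and *stationary* if both updates do. Every maximiser of the bound is stationary. Dropping $\Sigma$ from the updates gives the point estimation algorithm of [8]. That paper ends by asking whether the variational posteriors keep the favourable sample complexity of the point estimate. This is the question we settle.

The approximation (3) is widely used [1,6,7,12]. Seeger and Nickisch [15] showed that the variational problem is convex for log-concave potentials, and in general non-convex otherwise. For exact posteriors in the normal means model, Castillo et al. [5] and Bhattacharya et al. [4] showed that Laplace priors give suboptimal contraction, because a single scale must both shrink the noise and admit the signal. The same conflict lies behind our exponent $q/2$. Exact posteriors with $q<1$ are studied for linear regression in [10,13].

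Near-optimal rates are known for globally optimised variational approximations with other priors and families, such as spike-and-slab [14] and Student-$t$ [2]. We know of no earlier sample complexity bound, upper or lower, for (3) with $q<1$.

## 2 Analysis

For $Q=N(\mu,\Sigma)$, the posterior mean and the predictive distribution both classify by the sign of $\mu^Tx$. We write
$$\mathrm{err}(Q)=P(y\mu^Tx\le0),\qquad er(w)=E\,\ell(yw^Tx),\qquad er(Q)=E_{w\sim Q}\,er(w),$$
and $\hat{er}(w)$ for the training logloss. By Jensen's inequality, $er(Q)$ bounds the logloss of both predictors from above. Each of these loglosses is at least $\mathrm{err}(Q)\log2$.

Let $\mathcal P_r$ be the class of distributions in which features $r+1,\dots,m$ are independent uniform signs, jointly independent of the label and the first $r$ features. The joint law of the label and the first $r$ features is arbitrary. Let $P_1\in\mathcal P_1$ be the distribution in which all features are uniform signs and the label equals the first one.

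Define
$$a=\frac q{2-q},\qquad\kappa=a(1-a)^{(1-a)/a},$$
$$N_1=2^{1-q/2}\Big(\frac m\kappa\Big)^{q/2},\qquad N_2=\sqrt{2\kappa m}.$$
For example, $q=1/2$ gives $N_1=(54m)^{1/4}$ and $N_2=(8m/27)^{1/2}$.

In Theorems 1, 3 and 4, the quantities $q,\epsilon\in(0,1)$, $r\ge1$ and $C>0$ are fixed and $m\to\infty$. "With high probability" means with probability tending to one.

**Theorem 1.**

(i) *Let $P\in\mathcal P_r$ and $n\le(1-\epsilon)N_1$. With high probability, uniformly over all $\alpha>0$ and all stationary pairs,*
$$\mathrm{err}(Q_{\eta,\xi})=\tfrac12+O(\sqrt{n/m}).$$

(ii) *Let $P=P_1$, $(1+\epsilon)N_1\le n\le C\sqrt m$ and $\alpha\le m^{-2/q}$. With high probability, some stationary pair has $\mathrm{err}(Q_{\eta,\xi})=o(1)$.*

The exponent $q/2$ is also sufficient without any assumption on the irrelevant features or the labels.

**Theorem 2.** *For each $q\in(0,1)$ there is a polynomial $\Pi_q$ with the following property. Let $P$ be any distribution on $[-1,1]^m\times\{-1,1\}$, let $A\ge1$ and $\epsilon,\delta\in(0,1)$, and suppose*
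$$n\ge m^{q/2}\,\Pi_q\big(A,1/\epsilon,\log(2/\delta)\big),\qquad\alpha=\frac{\epsilon n}{5A^q}.$$
*With probability at least $1-\delta$, every global maximiser of the variational bound satisfies*
$$er(Q_{\eta,\xi})\le\inf_{\|w\|_q\le A}er(w)+\epsilon .$$

All theorems are proved in the Appendix.

**Comments.** Under $P_1$, the vector $w=2e_1$ has logloss below $0.13$, whereas chance-level classification forces a logloss above $0.34$. So for fixed $A\ge2$, $\epsilon\le0.2$ and $\delta$, the worst-case sample complexity of the optimal variational posterior is $\Theta(m^{q/2})$. Theorem 1(i) holds for all $\alpha$ and all stationary pairs at once, so validation, empirical Bayes and restarts cannot improve on this.

The main tool is the deterministic inequality $\sum_i\mu_i^2/\gamma_i\le n/2$, which holds at every tight pair and does not involve $\alpha$. Informally, it implies that the ratio $\rho$ between one feature's $\gamma_i$ and the typical value grows no faster than under the map
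$$\rho\mapsto\Big[\rho\Big(1+\frac n2\cdot\frac{\rho n}{m+\rho n}\Big)\Big]^{1-q/2}.$$
This map acquires a large fixed point at $n\sim N_1$ and loses its small one at $n\sim N_2$. Such pairs of thresholds are familiar from the statistical physics of inference [18]. Here their exponents differ. The two formulae merge as $q\to1$, which agrees with the convexity result of [15].

## 3 Implementation

Since the bound is not concave, it matters which stationary pair an algorithm approaches. We write $Q^t$ for the approximation at step $t$.

### 3.1 Method 1: Nested Updates

Given $\eta^t$, maximise the bound over $\xi$. This is the Jaakkola–Jordan approximation for a Gaussian prior, and it yields a tight pair. Then form $Q^t$ and apply (5).

**Theorem 3.**

(i) *Let $P\in\mathcal P_r$ and $n\le(1-\epsilon)N_2$. With high probability, uniformly over all $\alpha>0$, all starting points with $\eta_1^0=\dots=\eta_m^0$ and all $t\ge0$,*
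$$\mathrm{err}(Q^t)=\tfrac12+O(\sqrt{n/m}).$$

(ii) *Let $P=P_1$, $(1+\epsilon)N_2\le n\le C\sqrt m$, $\alpha\le m^{-2/q}$ and $\eta^0=\mathbf 1$. There is $t_0=O(\log m)$ such that, with high probability, $\sup_{t\ge t_0}\mathrm{err}(Q^t)=o(1)$.*

Thus the choice of $q$ changes the constant for this method, but never the exponent. On $P_1$, throughout the range $m^{q/2}\ll n\ll\sqrt m$, an accurate stationary posterior exists and the iteration does not find it.

### 3.2 Method 2: Interleaved Updates

The direct analogue of the algorithm in [8] starts from $\eta=\mathbf 1$ and $\xi=\mathbf 1$, and applies both (4) and (5) after each evaluation of (3). Its iterates need not be tight, so a separate argument is required.

**Theorem 4.** *Let $P\in\mathcal P_r$ and $n=o(\sqrt{m/\log\log m})$. With high probability, uniformly over all $\alpha>0$ and $t\ge0$, Method 2 has $\mathrm{err}(Q^t)=\frac12+O(\sqrt{n/m})$.*

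### 3.3 Method 3: A Sparse Warm Start

A better starting point removes the gap. In $k=O(A^2/\epsilon)$ steps, forward greedy selection [16] finds a $k$-sparse vector $w^\circ$ with
$$\|w^\circ\|_1\le A,\qquad\hat{er}(w^\circ)\le\min_{\|w\|_1\le A}\hat{er}(w)+\epsilon.$$
By Hölder's inequality, $\|w^\circ\|_q\le A':=k^{1/q-1}A$. Initialise $\eta$ and $\xi$ by applying (4) and (5) to $N(w^\circ,(\alpha q)^{-2/q}I)$, and continue with either schedule.

**Corollary.** *Under the conditions of Theorem 2 with $A'$ in place of $A$, with probability at least $1-\delta$, every iterate of Method 3 satisfies $er(Q^t)\le\inf_{\|w\|_1\le A}er(w)+2\epsilon$.*

## 4 Conclusions

For fixed $q$, the variational posteriors (3) cannot learn with exponentially many irrelevant features. At stationarity they tolerate order $n^{2/q}$ of them and no more. The nested iteration from equal parameters tolerates only order $n^2$, and a sparse warm start recovers the better rate.

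**A Word about Scope.** Our results concern the bounds (1) and (2). We make no claim about the exact posterior, other variational families, or exponents $q$ that shrink with $m$. The constants in $N_1$ and $N_2$ are shown to be attained on $P_1$, and other distributions may need more examples. For Method 2 we have proved only a lower bound.

## References

1. Armagan, A.: Variational bridge regression. In: AISTATS (2009)
2. Bai, J., Song, Q., Cheng, G.: Nearly optimal variational inference for high dimensional regression with shrinkage priors. arXiv:2010.12887 (2020)
3. Bartlett, P.L., Mendelson, S.: Rademacher and Gaussian complexities: risk bounds and structural results. JMLR 3 (2002)
4. Bhattacharya, A., Dunson, D.B., Pati, D., Pillai, N.S.: Sub-optimality of some continuous shrinkage priors. arXiv:1605.05671 (2016)
5. Castillo, I., Schmidt-Hieber, J., van der Vaart, A.: Bayesian linear regression with sparse priors. Annals of Statistics 43 (2015)
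6. Girolami, M.: A variational method for learning sparse and overcomplete representations. Neural Computation 13 (2001)
7. Jaakkola, T., Jordan, M.: Bayesian parameter estimation via variational methods. Statistics and Computing 10 (2000)
8. Kabán, A., Durrant, R.J.: Learning with $L_{q<1}$ vs $L_1$-norm regularisation with exponentially many irrelevant features. In: ECML PKDD, LNAI 5211, pp. 580–596 (2008)
9. Kakade, S., Sridharan, K., Tewari, A.: On the complexity of linear prediction: risk bounds, margin bounds, and regularization. In: NIPS (2008)
10. Ke, X., Fan, Y.: Bayesian $L_{1/2}$ regression. arXiv:2108.03464 (2021)
11. Ng, A.: Feature selection, $L_1$ vs. $L_2$ regularization, and rotational invariance. In: ICML (2004)
12. Palmer, J., Wipf, D., Kreutz-Delgado, K., Rao, B.: Variational EM algorithms for non-Gaussian latent variable models. In: NIPS 18 (2006)
13. Polson, N., Scott, J., Windle, J.: The Bayesian bridge. JRSS B 76 (2014)
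14. Ray, K., Szabó, B., Clara, G.: Spike and slab variational Bayes for high dimensional logistic regression. In: NeurIPS (2020)
15. Seeger, M., Nickisch, H.: Large scale variational inference and experimental design for sparse generalized linear models. arXiv:0810.0901 (2008)
16. Shalev-Shwartz, S., Srebro, N., Zhang, T.: Trading accuracy for sparsity in optimization problems with sparsity constraints. SIAM J. Optimization 20 (2010)
17. Vershynin, R.: Introduction to the non-asymptotic analysis of random matrices. In: Compressed Sensing. Cambridge University Press (2012)
18. Zdeborová, L., Krzakala, F.: Statistical physics of inference: thresholds and algorithms. Advances in Physics 65 (2016)

## Appendix

We first rewrite (5) as a recursion for relative variances and bound the term that drives it (Lemma 1). We then show that comparable variances imply chance-level error (Lemma 2). The lower bounds follow by keeping the variances comparable. Lemma 3 shows that our estimates are asymptotically exact on $P_1$. Theorem 2 is proved last, by a free energy comparison.

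### Preliminaries

**The residual.** Let $z_i$ be the columns of $Z$, so $\|z_i\|^2\le n$. Put
$$G=Z\Gamma Z^T,\qquad f=Z\mu,\qquad u=\tfrac12\mathbf 1-B^{-1}f.$$
From (3) and the Woodbury identity,
$$\mu=\Gamma Z^Tu,\qquad f=Gu,\qquad S:=Z\Sigma Z^T=B-B(G+B)^{-1}B.\tag{6}$$
In particular $S_{jj}\le b_j$. Also $u\ne0$, since $u=0$ would give $f=0$ and hence $u=\frac12\mathbf 1$. Define
$$V_i=\frac{\mu_i^2}{\gamma_i}=\gamma_i(z_i^Tu)^2,\qquad V=\sum_iV_i=u^TGu,\qquad L_i=\gamma_iz_i^T(G+B)^{-1}z_i.$$
Then $\Sigma_{ii}=\gamma_i(1-L_i)$, so $0\le L_i<1$. Moreover $\sum_iL_i=\mathrm{tr}\,[(G+B)^{-1}G]\le n$.

For invertible $G$, let $\tau_i=\gamma_iz_i^TG^{-1}z_i$. Using $G+B\succeq G$ and Cauchy–Schwarz,
$$L_i\le\tau_i,\qquad V_i\le\tau_iV,\qquad\tau_i\le\gamma_in/\lambda_{\min}(G).\tag{7}$$
By the Sherman–Morrison formula, for $v>0$,
$$G-\gamma_iz_iz_i^T\succeq vI\quad\Longrightarrow\quad\tau_i\le\frac{\gamma_in}{v+\gamma_in}.\tag{8}$$

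**Relative variances.** Write $\gamma_i=g\rho_i$, where the reference scale $g$ is updated by $g'=g^{1-q/2}/(\alpha q)$. Since $1-q/2=1/(1+a)$, update (5) becomes
$$(\rho_i')^{1+a}=\rho_i(1+V_i-L_i).\tag{9}$$
When $L_i\le\frac12$, this gives
$$(1+a)|\log\rho_i'|\le|\log\rho_i|+V_i+2L_i.\tag{10}$$
For stationary pairs we take $g$ to be the fixed point $\gamma_*=(\alpha q)^{-2/q}$. For iterations from equal parameters we take $g_0=\gamma_1^0$, so that $\rho^0=\mathbf 1$.

The constant $\kappa$ enters through the weighted AM–GM inequality:
$$1+x\ge(x/\kappa)^a\quad(x>0),\qquad\text{with equality at }x=\frac a{1-a}.\tag{11}$$

**The free energy.** Let $\varphi(\rho)=(\rho^a-1)/(2a)-\frac12\log\rho\ge0$. For Gaussian $Q$, let
$$F(Q,\eta,\xi)=\sum_jE_Q\,\ell_{\xi_j}(y_jw^Tx_j)+\mathrm{KL}\big(Q\,\|\,N(0,\Gamma)\big)+\sum_i\varphi(\gamma_i/\gamma_*).\tag{12}$$
Up to a constant depending only on $(\alpha,q,m)$, the negative logarithm of the evidence bound is $\min_QF$. Formulae (3), (4) and (5) are the unique minimisers of $F$ in $Q$, $\xi$ and $\eta$ respectively.

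All three terms of (12) are non-negative. After $\xi$ is minimised out, $F$ is continuous with compact sublevel sets in $(\mu,\Sigma,\eta)$. So all the minimisers used in this paper exist.

**The design.** For $P\in\mathcal P_r$, the matrix $Z_0$ of the last $m-r$ columns consists of independent signs. By [17, Theorem 5.39], there are absolute constants $c_0,C_0$ such that its $n$ singular values lie within $C_0\sqrt n+t$ of $\sqrt{m-r}$, with probability at least $1-2e^{-c_0t^2}$. Hence for $n=O(\sqrt m)$, with high probability,
$$\|Z_0Z_0^T-mI\|=O\big(\sqrt{m(n+\log m)}\big).\tag{13}$$
We work on this event in Theorems 1, 3 and 4. It implies $\lambda:=\lambda_{\min}(ZZ^T)\ge(1-o(1))m$.

**Lemma 1.** *At a tight pair, $f_ju_j\le\frac12$ for every $j$. Hence $V\le n/2$.*

*Proof.* Drop the index $j$, and put $\beta=b/2$ and $d=\beta-f$. Then $fu=fd/(2\beta)$. Also $\beta^2-\xi^2=h(\xi)^2$, where $h(\xi)=\xi/\sinh(\xi/2)$ is decreasing and at most 2.

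Suppose that $fd>\beta=f+d$. Then $f,d>0$ and $(f-1)(d-1)>1$, so $f,d>1$. Tightness gives $\xi^2=f^2+S_{jj}\le f^2+2\beta$, and therefore
$$h(\xi)^2\ge\beta^2-f^2-2\beta=d^2+2(fd-\beta)>d^2.$$
Since $\beta^2/4\ge fd>\beta$, we have $\beta>4$. Thus $\xi^2>12$ and $d<h(3.4)<4/3$. This forces $f>4$, so $\beta>5$ and $\xi^2>21$. But then $d<h(4.5)<1$, a contradiction.

Finally, $V=u^Tf\le n/2$. ∎

**Lemma 2.** *Let $P\in\mathcal P_r$ and assume (13). If $\max_i\gamma_i\le K\min_i\gamma_i$, then for any $\xi$,*
$$\mathrm{err}(Q_{\eta,\xi})=\tfrac12+O\big(Kr\sqrt{n/m}\big).$$

*Proof.* Let $\sigma^2=\sum_{i>r}\mu_i^2$. By (6) and (13),
$$\sigma^2\ge(\min_i\gamma_i)^2\,\frac m2\,\|u\|^2>0,\qquad|\mu_i|\le(\max_i\gamma_i)\sqrt n\,\|u\|.$$
So $|\mu_i|/\sigma\le\omega:=K\sqrt{2n/m}$ for all $i$.

On a test example, the first $r$ features contribute at most $r\omega$ in absolute value to $y\mu^Tx/\sigma$. The others contribute an independent weighted sum of signs with unit variance. By the Berry–Esseen theorem, its distribution function is uniformly within $O(\sum_{i>r}|\mu_i|^3/\sigma^3)=O(\omega)$ of the standard normal one. ∎

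### Proof of Theorem 1(i)

At a stationary pair, (9) reads $\rho_i^a=1+V_i-L_i$. Hence $\rho_i\ge(1-L_i)^{1/a}\ge1-L_i/a$. As $\sum_kL_k\le n$ and $n^2=o(m)$, for every $i$ we have
$$\sum_{k\ne i}\rho_kz_kz_k^T\succeq MI,\qquad M:=\lambda-n-n^2/a\ge(1-o(1))m.$$
Put $s=\rho_in/M$. Inequality (11) with $x=1/s$ gives $s/(1+s)\le(\kappa s)^a$. Combining this with Lemma 1, (7), (8) and $N_1^{1+a}=2(m/\kappa)^a$,
$$\rho_i^a\le1+\frac n2\cdot\frac s{1+s}\le1+\Big(\frac n{N_1}\Big)^{1+a}\Big(\frac mM\Big)^a\rho_i^a\le1+(1-\epsilon)\rho_i^a$$
for large $m$. So $\rho_i\le\epsilon^{-1/a}$. Then $L_i\le\tau_i=O(n/m)$, which gives $\rho_i\ge\frac12$. None of these estimates involves $\alpha$, and Lemma 2 applies. ∎

### Proof of Theorem 3(i)

Let $K=(1-a)^{-1/a}$, so that $1+\kappa K=K^a$. We show by induction that $1-\epsilon\le\rho_i\le K$ for all $i$ at every step. This holds at the start.

If it holds at some step, then $\lambda_{\min}(G)\ge g(1-\epsilon)\lambda$. For large $m$, Lemma 1 and (7) give
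$$V_i\le\frac{n^2\rho_i}{2(1-\epsilon)\lambda}\le\kappa\rho_i,\qquad L_i=O(n/m).$$
By (9),
$$(1-\epsilon)^{1+a}\le(1-\epsilon)(1-L_i)\le(\rho_i')^{1+a}\le K(1+\kappa K)=K^{1+a}.$$
This completes the induction, and Lemma 2 applies at every step. ∎

### Proof of Theorem 4

Let $\Lambda=\log\log m$. For a constant $C_1=C_1(q)$ determined below, we prove by induction on $t$ that
$$\max_i|\log\rho_i^t|\le1,\qquad\sum_i|\log\rho_i^t|\le(C_1+2)n\Lambda/a.\tag{14}$$
Suppose (14) holds up to step $t$. At each of these steps write $G=v(I+E)$ with $v=gm$. By (13), the largest absolute row sum of $E$ is at most
$$\sqrt n\,\|Z_0Z_0^T/m-I\|+\frac nm\Big(r+\sum_i|\rho_i-1|\Big)=o(1).$$
We use only that it is at most $1/8$, so the choice of $C_1$ is not circular.

*Step 1: one update of $\xi$.* Put $\bar b=\max_jb_j$ and $U=\|u\|_\infty$. From $(G+B)u=\frac12B\mathbf 1$,
$$(v+b_j)u_j=b_j/2-v(Eu)_j.$$
At an index with $|u_j|=U$, this gives $(7v/8+b_j)U\le b_j/2$. Hence
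$$U\le\tfrac12,\qquad vU\le\bar b.\tag{15}$$
Consequently, for every $j$,
$$0\le f_j=\frac{b_j}{v+b_j}\Big(\frac v2+v(Eu)_j\Big)\le\frac{\bar b}2\Big(1-\frac{3\bar b}{4(v+\bar b)}\Big).$$
We have $(\xi_j')^2\le f_j^2+\bar b$, $b(\xi)^2\le4\xi^2+16$ and $\bar b\ge4$. So
$$(\bar b')^2\le\bar b^2+8\bar b-\frac{3\bar b^3}{4(v+\bar b)}.$$
Thus $\bar b'\le\bar b+4$ always, and $\bar b'\le\bar b$ whenever $\bar b\ge11+4\sqrt v$.

*Step 2: a bound on $V$.* The reference scale satisfies
$$\log(g_s/\gamma_*)=(1-q/2)^s\,(2/q-1)\log(\alpha q).$$
There are three cases.

- If $\alpha q\le1$, then $v_s$ is non-decreasing.
- If $\alpha q\ge m$, then $v_s\le1$ for all $s$.
- Otherwise $v_s$ decreases, and it is within a factor 2 of its limit from a step $t_1=O(\Lambda)$ onwards, where $t_1$ does not depend on $\alpha$.

In every case, $v_s\le1+2v_t$ for $t_1\le s\le t$. As $\bar b_0<5$, Step 1 yields
$$\bar b_t\le\max\big\{5+4t_1,\ 15+4\sqrt{1+2v_t}\big\}=O(\Lambda+\sqrt{v_t}).$$
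By (15), at step $t$,
$$V\le\tfrac98nv_tU^2\le\tfrac98n\min\{\bar b_t,\ \bar b_t^2/v_t\}\le C_1n\Lambda.$$
Here we use the first term of the minimum if $v_t\le\Lambda^2$, and the second otherwise. This defines $C_1$.

*Step 3: closing the induction.* By (7), $V_i=O(n^2\Lambda/m)=o(1)$ and $L_i=o(1)$. Apply (10) to each $i$, and also sum it over $i$ using $\sum_iL_i\le n$. This gives (14) at step $t+1$. Lemma 2 finishes the proof. ∎

### Proofs of Theorems 1(ii) and 3(ii)

Let $P=P_1$, so that $z_1=\mathbf 1$, and let $N_1\le n\le C\sqrt m$. By Hoeffding's inequality, with high probability,
$$(z_i^Tz_k)^2\le6n\log m\qquad\text{for all }i\ne k.\tag{16}$$
Let $\mathcal S$ be the set of vectors $\rho$ with
$$1\le\rho_1\le n^{1/a},\qquad\max_{i>1}|\log\rho_i|\le1,\qquad\sum_{i>1}|\log\rho_i|\le3n/a.$$
Put $s=\rho_1n/m$ and $s_0=(1-a)/a$.

**Lemma 3.** *Assume (13) and (16), and let $m$ be large. Uniformly over tight pairs with $\rho\in\mathcal S$ and $g\ge m^{1/a}$, we have $\rho'\in\mathcal S$ and*
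$$(\rho_1')^{1+a}=\rho_1\Big(1+(1+o(1))\frac n2\cdot\frac s{1+s}\Big).\tag{17}$$
*If also $s\ge s_0$, then $\mathrm{err}(Q)=o(1)$.*

*Proof. Step 1: the irrelevant features contribute nearly a multiple of the identity.* For $i>1$ let $d_i=\rho_i-1$. Then $|d_i|\le2$ and $\sum|d_i|\le6n/a$. By (16),
$$\Big\|\sum_{i>1}d_iz_iz_i^T\Big\|_F^2=\sum_{i,k>1}d_id_k(z_i^Tz_k)^2=O(n^3\log m)=o(m^2).$$
Together with (13), and with $v=gm$, this gives
$$G=v(I+E)+\gamma_1\mathbf 1\mathbf 1^T,\qquad\|E\|=o(1).$$
Lemma 1 now implies $\|u\|^2\le n/v=o(1)$.

*Step 2: Lemma 1 is nearly an equality.* We have $G_{jj}\le g(em+n^{1/a})\le4g^2$, and $f_j^2\le G_{jj}V$ by Cauchy–Schwarz. Hence
$$b_j=\frac{f_j}{1/2-u_j}\le4f_j\le6g\sqrt n=o(v).$$
By (6), $S_{jj}=(1-o(1))b_j$. Tightness and $b_j\ge2\xi_j$ give
$$b_j^2u_j(1-u_j)=b_j^2/4-f_j^2\ge S_{jj}.$$
So $u_j>0$, and $f_ju_j=b_ju_j(\frac12-u_j)\ge\frac12-o(1)$.

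*Step 3: the relevant feature.* Let $T=\mathbf 1^Tu>0$ and $u_\perp=u-(T/n)\mathbf 1$. By Cauchy–Schwarz and Step 2,
$$T\cdot\mathbf 1^Tf\ge\Big(\sum_j\sqrt{f_ju_j}\Big)^2\ge(1-o(1))\frac{n^2}2.$$
Here $\mathbf 1^Tf=(v+\gamma_1n)T+v\mathbf 1^TEu$, and $|Tv\mathbf 1^TEu|\le nv\|E\|\|u\|^2=o(n^2)$. Thus
$$(v+\gamma_1n)T^2\ge(1-o(1))n^2/2.$$
In the other direction, Lemma 1 gives
$$\frac n2\ge u^TGu=\frac{(v+\gamma_1n)T^2}n+v\|u_\perp\|^2+o(n).$$
Comparing the last two displays,
$$V_1=\gamma_1T^2=(1+o(1))\frac n2\cdot\frac s{1+s},\qquad v\|u_\perp\|^2=o(n).$$
By (7) and (8), $L_1=O(s/(1+s))=o(V_1)$. This proves (17), and hence $\rho_1'\ge1$. Also $(\rho_1')^{1+a}\le n^{1/a}(1+n/2)$, which gives $\rho_1'\le n^{1/a}$.

*Step 4: the other features.* For $i>1$, use (16) and $T^2\le n^2/v$ to get
$$v(z_i^Tu)^2\le12n\log m+2nv\|u_\perp\|^2=o(n^2).$$
Hence $V_i=o(n^2/m)=o(1)$, and $L_i=o(1)$ by (7). Since $\sum_i(V_i+2L_i)\le3n$, inequality (10) gives $\rho'\in\mathcal S$.

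*Step 5: the error.* We have $\mu_1=\gamma_1T>0$, $\mu_1^2=g\rho_1V_1$ and $\sigma^2:=\sum_{i>1}\mu_i^2\le egn/2$. If $s\ge s_0$, then $\mu_1^2/\sigma^2=\Omega(m/n)$. Hoeffding's inequality gives $\mathrm{err}(Q)\le e^{-\mu_1^2/(2\sigma^2)}=o(1)$. ∎

The condition $\alpha\le m^{-2/q}$ ensures that $\gamma_*\ge m^{1/a}$. It also ensures that $g_t\ge m^{1/a}$ for all $t$ when $\eta^0=\mathbf 1$. So Lemma 3 applies in both theorems.

**Theorem 1(ii).** Put $\bar\rho=s_0m/n$ and $\mathcal S_0=\{\rho\in\mathcal S:\rho_1\ge\bar\rho\}$. By the equality case of (11),
$$\frac n2\cdot\frac{s_0}{1+s_0}=\frac n2(\kappa s_0)^a=\Big(\frac n{N_1}\Big)^{1+a}\bar\rho^{\,a}\ge(1+\epsilon)\bar\rho^{\,a}.$$
In particular $\bar\rho\le n^{1/a}$, so $\mathcal S_0$ is non-empty. By (17), the update maps $\mathcal S_0$ into itself.

Take $g=\gamma_*$ and minimise $F$ subject to $\rho$ lying in the compact set $\mathcal S_0$. The minimiser is tight. Update (5) keeps it in $\mathcal S_0$, and would strictly decrease $F$ if it changed $\eta$. So the minimiser is stationary, and its error is $o(1)$ by Lemma 3. ∎

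**Theorem 3(ii).** All iterates lie in $\mathcal S$, by Lemma 3. Suppose $\rho_1\le\bar\rho$. We claim that, for large $m$, the bracket in (17) is at least $(1+\epsilon/2)^a\rho_1^a$.

- If $s\le\epsilon$, then $n\ge(1+\epsilon)N_2$ makes the bracket at least $1+(1+\epsilon/2)\kappa\rho_1$. The claim follows from (11).
- If $s>\epsilon$, the bracket is $\Omega(n)$, while $\rho_1^a\le\bar\rho^{\,a}=O(m^{a/2})=o(n)$.

So $\rho_1$ grows by a fixed factor at each step, and the iterates enter $\mathcal S_0$ within $O(\log m)$ steps. They remain there because $n\ge(1+\epsilon)N_1$ for large $m$. Lemma 3 then bounds the error. ∎

### Proofs of Theorem 2 and the Corollary

Here $\gamma_*=A^2(5/(q\epsilon n))^{2/q}$. Since $\log m\le(2/q)m^{q/2}$, a suitable $\Pi_q$ makes both $m\gamma_*$ and $\log(2m)/n$ smaller than any prescribed inverse polynomial in $A$, $1/\epsilon$ and $\log(2/\delta)$. We use this three times below.

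*Step 1: a comparator.* Let $\|w^\circ\|_q\le A$ and $Q^\circ=N(w^\circ,\gamma_*I)$. Obtain $\xi^\circ$ and $\eta^\circ$ from $Q^\circ$ by (4) and (5). The last two terms of (12) then sum to
$$\alpha\sum_i\Big[\big((w_i^\circ)^2+\gamma_*\big)^{q/2}-\gamma_*^{q/2}\Big]\le\alpha A^q=\frac{\epsilon n}5.$$
With $f_j^\circ=y_jx_j^Tw^\circ$, the $j$-th loss term equals $\log(2\cosh(\xi_j^\circ/2))-f_j^\circ/2$. This is at most $\ell(f_j^\circ)+\frac12\sqrt{m\gamma_*}$. So, for a suitable $\Pi_q$,
$$F^\circ:=F(Q^\circ,\eta^\circ,\xi^\circ)\le n\big(\hat{er}(w^\circ)+2\epsilon/5\big)\le3An.$$

*Step 2: pairs with low free energy.* Let $Q=Q_{\eta,\xi}$ satisfy $F(Q,\eta,\xi)\le F^\circ$, and take $g=\gamma_*$. By (2) and Jensen's inequality,
$$\hat{er}(\mu)\le\hat{er}(w^\circ)+2\epsilon/5.$$
The KL term is at least $V/2$, so $V/2+\sum_i\varphi(\rho_i)\le3An$.

Choose $K=K(q)$ such that $\varphi(\rho)\ge\rho^a/(4a)$ for $\rho>K$, and let $J=\{i:\rho_i>K\}$. For $i\in J$, inequality (1) gives
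$$\alpha|\mu_i|^q\le V_i/2+\rho_i^a/(2a)\le V_i/2+2\varphi(\rho_i).$$
Hence
$$\|\mu_J\|_1\le\|\mu_J\|_q\le A_1:=(30A^{1+q}/\epsilon)^{1/q},\qquad\|\mu_{J^c}\|_2\le A_2:=\sqrt{6AKn\gamma_*}.$$
Further, $\Sigma\preceq\Gamma$ and $\sum_{i\in J}\rho_i^a\le12An$. So for all $x\in[-1,1]^m$,
$$x^T\Sigma x\le\sum_i\gamma_i\le Km\gamma_*+\gamma_*(12An)^{1/a}\le(\epsilon/5)^2.$$
The last step holds for a suitable $\Pi_q$: since $1/a=2/q-1$, the second summand is at most a polynomial in $A$ and $1/\epsilon$ divided by $n$. As $\ell$ is 1-Lipschitz, $er(Q)\le er(\mu)+\epsilon/5$.

*Step 3: uniform convergence.* The mean $\mu$ lies in the fixed set
$$W=\{w+w':\|w\|_1\le A_1,\ \|w'\|_2\le A_2\},$$
which also contains the $L_1$ ball of radius $A$. On $W$ we have $|w^Tx|\le D:=A_1+A_2\sqrt m$. By the standard bounds for $L_1$ and $L_2$ balls [9], its Rademacher complexity is at most
$$R:=A_1\sqrt{2\log(2m)/n}+A_2\sqrt{m/n}.$$
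The Rademacher bound for Lipschitz losses [3] gives, with probability at least $1-\delta$,
$$\sup_{w\in W}|er(w)-\hat{er}(w)|=O\Big(R+D\sqrt{\log(2/\delta)/n}\Big).$$
Since $A_2\sqrt{m/n}=\sqrt{6AKm\gamma_*}$, this is at most $\epsilon/5$ for a suitable $\Pi_q$.

On this event, simultaneously for all $w^\circ$ and $Q$ as above,
$$er(Q)\le\hat{er}(w^\circ)+4\epsilon/5\le er(w^\circ)+\epsilon.\tag{18}$$
A global maximiser of the bound has $F\le F^\circ$ for every $w^\circ$. This proves Theorem 2.

For the Corollary, apply the argument with $A'$ in place of $A$. Method 3 starts from $(\eta^\circ,\xi^\circ)$ and never increases $F$, so the first inequality of (18) holds at every iterate. Its starting vector satisfies $\hat{er}(w^\circ)\le\inf_{\|w\|_1\le A}er(w)+6\epsilon/5$. Combining the two inequalities gives the claim. ∎
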